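# Posted Prices for Voltage Regulation with Asynchronous Discrete Loads: A Tight Welfare Guarantee Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much welfare must be given up to keep every voltage of a distribution network within limits at all times, when discrete loads act asynchronously on private utilities. Utilities are drawn independently from known distributions. The loads only consume power, and the limits hold when they are all off.

For linearized radial networks, and linearized meshed networks with a uniform reactance-to-resistance ratio, we show that fixed nodal prices and an admission rule achieve a fraction $1-28\sqrt{L\Delta/h}$ of the expected welfare of a clairvoyant operator. Here $h$ is the smallest voltage headroom, $L$ is the number of device ratings, and $\Delta$ is at most twice the largest rated voltage step of one device. The guarantee does not depend on the number of nodes, the number of devices, or the update order. Its worst-case order is optimal, even among policies that observe the utilities as they are drawn.

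We also treat utilities that are correlated in time, at the cost of a logarithmic factor, and nonlinear power flow on radial feeders with bounded impedance ratios and a nonnegative base load below the loadability limit.

## I. Introduction

Prices allow a network operator to coordinate customer-owned devices without collecting their preferences. Zhou, Liu, Dall'Anese and Chen [1] designed such prices for voltage regulation with discrete loads, private costs and unequal update rates. Each discrete device randomizes around a relaxed set point, so the voltage limits hold on average. Violations are controlled one node at a time, through a variance bound that grows with the number of devices. An online version is developed in [2].

Other approaches enforce network safety with a prescribed probability [3], or obtain hard feasibility offline by a tightening that grows with the rank of the coupling constraints [4]. Request-and-grant protocols [5] accommodate asynchronous devices. This leaves a basic question: if each device acts at its own time, for its own reasons, and no voltage may ever leave its limits, how much welfare is lost?

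For a single node and identical on/off loads, the answer is known from prophet inequalities. With room for $K$ loads, the worst-case relative loss is $\Theta(1/\sqrt K)$ [6], [7]. In a network, however, one device can affect all $N$ voltage constraints. General online packing bounds then carry a factor $\sqrt{\log N}$; see [8], [9] for matching bounds in the random-order model. Size-independent bounds exist for some combinatorial constraints, such as $O(\sqrt{\log K/K})$ for $K$-fold matroid unions [10], but voltage limits are not matroid constraints.

We show that, for a fixed number of device ratings, *an entire network loses no more than a single node, up to a constant factor*. Under the linear model and independence assumptions of Section II:

- Fixed prices and an admission rule keep all voltages within limits and lose at most a fraction $28\sqrt{L\Delta/h}$ of the clairvoyant welfare (Theorem 2).
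- On suitable radial feeders, every safe policy loses at least $\frac1{20}\sqrt{L\Delta/h}$ (Theorem 3).

The main step is a decomposition of the voltage sensitivity matrix (Lemma 3). We repeatedly ground the node with the largest expected voltage drop. This replaces the voltage constraints by single-resource constraints whose weighted overlap is bounded at every scale.

Several ingredients are borrowed. The pivot rule is the residual-greedy rule of kernel interpolation [11]. Combining single-constraint admission rules is standard in online contention resolution [12]. Our single-resource rule uses the reversibility familiar from loss networks [13], and starts from a simulated stationary state as in [14]. The prices have the form given in [1].

Section II states the model. Section III designs the algorithm and gives the upper and lower bounds. Section IV treats correlated utilities and nonlinear power flow, and Section V concludes. All proofs are in the Appendix.

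## II. System Model and Problem Formulation

### A. Network Model

The network has a substation $0$ and nodes $\mathcal N=\{1,\dots,N\}$. Let $p,q\in\mathbb R_+^N$ be the real and reactive power *consumed* by the controlled devices. The linearized voltages are
$$v=v^0-Rp-Xq .$$
The vector $v^0$ accounts for uncontrolled loads and for inverters held at fixed set points.

Call a matrix a *Green matrix* if it is the inverse of the weighted Laplacian of a connected graph on $\mathcal N\cup\{0\}$, with row and column $0$ removed.

**Assumption 1.** $R$ and $X$ are Green matrices, and $\underline v<v^0\le\overline v$.

The first condition holds for the linearized branch flow model [15] of every radial feeder with positive resistances and reactances. It also holds for the flat-voltage linearization of every shunt-free meshed network with a uniform reactance-to-resistance ratio.

Put $b=v^0-\underline v$ and $h=\min_i b_i$. Green matrices are nonnegative, so the voltage limits are equivalent to
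$$Rp+Xq\le b. \tag{1}$$
Vector inequalities are componentwise, and a scalar added to a vector is added to each entry.

### B. Device Model

There are finitely many devices. Device $d$ is located at node $i(d)$ and has a finite set $\mathcal Z_d\subset\mathbb R_+^2$ of power rates $z_d=(p_d,q_d)$, which contains $0$. Its private utility is a bounded random function $U_d:\mathcal Z_d\to\mathbb R$ with $U_d(0)=0$.

All devices are initially off. At iteration $k$, a device $d(k)$ draws a new utility and receives a new rate. Both remain in force until its next update. The sequence $d(1),d(2),\dots$ is arbitrary but fixed, and our algorithm does not need to know it. Let $k_0$ be an iteration by which every device has updated.

**Assumption 2.**
(a) The draws of different devices are independent, and all draws of device $d$ have the same known distribution, which may depend on $d$.
(b) Successive draws of a device are independent.

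Partition the devices into $L$ groups. For group $g$, let $\bar p_g,\bar q_g$ be the largest real and reactive rates. Let $\bar R_g,\bar X_g$ be the largest values of $R_{ii},X_{ii}$ at its nodes. Choose $\Delta>0$ such that
$$\bar R_g\bar p_g+\bar X_g\bar q_g\le\Delta\quad\text{for all } g. \tag{2}$$

Any partition may be used, including $L=1$. If devices are grouped by their rating $(\max p_d,\max q_d)$, then $L$ is the number of ratings. In that case $\Delta$ can be taken to be at most twice the largest voltage step that a device's rating produces at its own node.

### C. Problem Formulation

*1) Customer's problem.* The operator posts nodal prices $\alpha,\beta\ge0$. At an update, device $d$ requests a solution $\zeta_d$ of
$$(\mathcal P_{1,d})\qquad \max_{z_d\in\mathcal Z_d}\ U_d(z_d)-\alpha_{i(d)}p_d-\beta_{i(d)}q_d .$$
If the request is granted, the device runs at rate $\zeta_d$ and pays for it. Otherwise it stays off until its next update and pays nothing.

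As usual in Stackelberg models, an indifferent customer follows the operator's published tie-breaking rule. Ties have probability zero if the utilities of the nonzero rates have a joint density.

*2) Social-welfare problem.* A clairvoyant operator, who sees all utilities and can reset all devices at once, obtains
$$(\mathcal P_2)\qquad W^*=E\Big[\max\Big\{\sum_dU_d(z_d):\ z_d\in\mathcal Z_d,\ (1)\text{ holds}\Big\}\Big].$$

A policy is *safe* if the voltage limits hold at all iterations with probability one. Let $W(k)$ be its expected total utility after iteration $k$. Every safe policy has $W(k)\le W^*$ for $k\ge k_0$. We ask how close to $W^*$ it can come.

## III. Algorithm Design

### A. Convex Relaxation and Signal Design

A *request rule* is a possibly randomized map from $U_d$ to $\zeta_d\in\mathcal Z_d$. Given one rule per device, let $(\tilde p,\tilde q)$ be the mean requested nodal powers. For a set $\mathcal C\subset\mathbb R^{2N}$, consider
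$$(\mathcal P_3)\qquad\max_{\text{request rules}}\ \sum_dE[U_d(\zeta_d)]\quad\text{s.t.}\quad(\tilde p,\tilde q)\in\mathcal C .$$

**Lemma 1.** *Let $\mathcal C$ be closed and convex, contain $0$ in its interior, and satisfy $\mathcal C-\mathbb R_+^{2N}\subset\mathcal C$. Then $(\mathcal P_3)$ has optimal rules that solve $(\mathcal P_{1,d})$ almost surely, for some prices $(\alpha,\beta)\ge0$ normal to $\mathcal C$ at $(\tilde p,\tilde q)$.*

For $\theta\in(0,1]$ we use
$$\mathcal C_\theta=\{(p,q):Rp+Xq\le\theta b\}.$$
The prices are then $\alpha=R\mu$ and $\beta=X\mu$ for some $\mu\ge0$.

The optimal value is at least $\theta W^*$. Indeed, the conditional distribution of the clairvoyant rate $z_d$ given $U_d$ is a request rule. Following it with probability $\theta$, and requesting $0$ otherwise, is feasible for $\mathcal C_\theta$.

It remains to grant almost every request while enforcing (1) surely.

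### B. Decomposition of the Voltage Constraints

We treat each group, and each of real and reactive power, as a separate *subsystem*. Subsystems whose rates are all zero are omitted. For real power in group $g$, put $y_d=p_d/\bar p_g$ and $G=R/\bar R_g$. Reactive power is normalized in the same way.

Thus $y_d\in[0,1]$, and $G_{ii}\le1$ at the nodes of the group. Let $\nu_d$ be the distribution of the normalized request of $d$, and let $w_d$ be its mean. We write $(Gy)_i=\sum_dG_{i,i(d)}y_d$.

For $S\subset\mathcal N$, let $G^S$ be the Green matrix obtained by merging $S$ into node $0$, padded with zero rows and columns. We use the classical complete maximum principle [16].

**Lemma 2.** *Let $y,y'\ge0$ and let $c\ge0$ be a scalar. If $G^Sy\le G^Sy'+c$ at all nodes where $y$ is positive, then this holds at every node. Moreover, $0\le G^S_{ij}\le G^S_{jj}$.*

Fix $\varepsilon\in(0,1/10]$ and start from $S=\emptyset$. While the largest entry of $G^Sw$ exceeds $1/\varepsilon$, choose a node $j$ of the group where it is attained. Such a node exists by Lemma 2. At step $t$, record
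$$u_t=(G^Sw)_j,\qquad \phi_t(i)=G^S_{ij}/G^S_{jj},\qquad a_{td}=G^S_{j,i(d)}, \tag{3}$$
and add $j$ to $S$. Let $G^\circ$ be the final matrix $G^S$, so that $G^\circ w\le1/\varepsilon$.

**Lemma 3 (bounded overlap).** *We have $0\le G^\circ\le G$, $\ 0\le a_{td}\le\phi_t(i(d))\le1$, $\ \sum_da_{td}w_d=u_t$, and*
$$Gy=\sum_t\phi_t\sum_da_{td}y_d+G^\circ y\quad\text{for all }y. \tag{4}$$
*For every node $i$ and every nonincreasing $f:(0,\infty)\to[0,\infty)$,*
$$\sum_t\phi_t(i)\,u_tf(u_t)\le\int_0^\infty f(u)\,du. \tag{5}$$

The same coefficient $\phi_t(i)$ measures the effect of term $t$ on node $i$ and bounds the effect of a device at $i$ on term $t$. Inequality (5) will therefore control both the voltage margin and the refusal probability.

### C. Admission Algorithm

*1) Gates.* A gate has weights $a_d\in[0,1]$, a number $u\ge\sum_da_dw_d$, and a tolerance $\tau>0$. Put $T(y)=\sum_da_dy_d$. Let $\psi$ equal $1$ up to $u+\tau+1$, equal $0$ from $u+2\tau+1$ onward, and be linear in between.

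The gate stores a virtual rate vector $\hat y$, initialized independently from the distribution
$$\pi(y)\ \propto\ \psi(T(y))\prod_d\nu_d(y_d).$$
When $d$ makes a request, let $\hat y'$ be $\hat y$ with entry $d$ replaced by that request. The gate approves with probability
$$\min\{1,\ \psi(T(\hat y'))/\psi(T(\hat y))\}.$$
If it approves, it stores $\hat y'$, *whatever the other gates decide*.

**Lemma 4.** *For any requests, $T(\hat y)\le u+2\tau+1$ at all times. Under Assumption 2, the gate refuses a request of $d$ with probability at most $a_du/\tau^3$, conditionally on the new utility and request of $d$.*

*2) Residual test.* Gates will handle the sum in (4). The remaining term is checked only at devices that are on.

Say that $x\in(0,1]$ has *scale* $c\in\{0,1,\dots\}$ if $2^{-c-1}<x\le2^{-c}$. For a matrix $G^S$, define
$$Y_{icn}(y)=\sum_dG^S_{i,i(d)}\,y_d\ \mathbf 1\{y_d\text{ has scale }c,\ G^S_{i,i(d)}\text{ has scale }n\}.$$
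Let $\bar Y_{icn}$ be its mean under $\prod_d\nu_d$. Given $\gamma\in(0,1]$ and $\lambda>0$, we say that $y$ *passes* if
$$Y_{i(d)cn}(y)\le(1+\gamma)\bar Y_{i(d)cn}+2^{-c-n}\Big(2+\frac{\lambda+c+n}{\gamma}\Big) \tag{6}$$
for every $d$ with $y_d>0$ and every $n\ge0$, where $c$ is the scale of $y_d$. Switching a device off preserves passing.

**Lemma 5.** *If $y$ passes, then*
$$G^Sy\le(1+\gamma)G^Sw+8+(4\lambda+8)/\gamma .$$
*Suppose further that Assumption 2(a) holds, that $G^Sw\le\Gamma$, and that the actual rates always pass and each equal either zero or the device's latest request. Then substituting a new request fails the test with probability at most $16(1+\Gamma)e^{-\lambda}$, conditionally on the new utility and request.*

> **Algorithm 1: Asynchronous admission**
>
> *Setup, for each subsystem:*
> 1. Compute (3).
> 2. For each $t$, create a gate with weights $a_{td}$, $u=u_t$ and $\tau=\tau(u_t)$, where $\tau(u)=\max\{\varepsilon u,\ \varepsilon^{-1/2}u^{1/4}\}$.
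> 3. Create a residual test for $G^\circ$ with $\gamma=1$ and $\lambda=2\ln(8/\varepsilon)$.
>
> *When device $d$ makes a request:*
> 1. Submit the request to all gates of the subsystems containing $d$.
> 2. Apply their residual tests to the actual rates, with the request substituted for the rate of $d$.
> 3. Grant the request if all these gates approve and all these tests pass. Otherwise switch $d$ off.

The setup is a pivoted Cholesky factorization with at most $N$ gates per subsystem. The algorithm uses only the network data, the request distributions and the requests. It never sees a utility.

### D. Performance Analysis

**Theorem 1.** *Let Assumption 1 hold, fix any request rules, and let $\varepsilon\in(0,1/10]$. For every sequence of requests, Algorithm 1 maintains*
$$Rp+Xq\le(1+3\varepsilon)(R\tilde p+X\tilde q)+15L\Delta/\varepsilon. \tag{7}$$
*If Assumption 2 holds and the customers follow the rules, each request is granted with probability at least $1-10\varepsilon$, conditionally on the request and the utility that produced it.*

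Combining the admission rule with the prices gives the main result.

**Theorem 2.** *Let Assumptions 1–2 hold, and suppose $\varepsilon:=\sqrt{L\Delta/h}<1/28$. Post the prices of Lemma 1 for $\mathcal C_\theta$ with $\theta=(1-15\varepsilon)/(1+3\varepsilon)$, and run Algorithm 1. This policy is safe, and*
$$W(k)\ge\Big(1-28\sqrt{L\Delta/h}\Big)W^*\qquad\text{for all }k\ge k_0 .$$

**Remark 1.** Safety holds even if the distributions are wrong or the customers misreport. When the other customers follow their rules, a customer who does so too earns in expectation at least $1-10\varepsilon$ times the largest surplus available at the posted prices. This bounds the gain from any manipulation.

The next result shows that neither adaptive prices nor access to the private utilities can improve the order of the loss.

**Theorem 3.** *For all integers $L,m\ge1$, there is a radial instance satisfying Assumptions 1–2, with on/off devices of at most $L$ ratings and $h/\Delta=Lm+\frac12$, on which every safe policy has*
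$$W(k_0)\le\Big(1-\tfrac1{20}\sqrt{L\Delta/h}\Big)W^*,\qquad W^*>0 .$$
*This includes randomized policies that know the update order and observe each utility when it is drawn.*

## IV. Application Scenarios

### A. Utilities Correlated in Time

A customer's need for power often persists across updates. The residual test alone handles any exogenous dependence of this kind. Let $H=\max_ib_i$.

**Theorem 4.** *Let Assumptions 1 and 2(a) hold. Suppose $\Delta\le h$ and*
$$\varepsilon:=\sqrt{2(L\Delta/h)\ln(6H/\Delta)}<1/21 .$$
*Then fixed prices and a deterministic admission rule give a safe policy with $W(k)\ge(1-21\varepsilon)W^*$ for all $k\ge k_0$.*

### B. Nonlinear Power Flow

Consider a single-phase radial feeder with unit substation voltage. Identify each line $e$ with its downstream node, and write $i\preceq e$ if $i$ lies in the subtree rooted at $e$. Assume $r_e,x_e>0$ and $1/\kappa\le x_e/r_e\le\kappa$. In (2), take $R_{ii}=\sum_{e\succeq i}r_e$ and $X_{ii}=\sum_{e\succeq i}x_e$.

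For nodal loads $s=(p,q)\ge0$, let $F_e(s)=\sum_{i\preceq e}(p_i,q_i)$. The exact branch flow equations [15] are
$$S_e=(P_e,Q_e)=F_e(s)+\sum_{e'\prec e}(r_{e'},x_{e'})\,\ell_{e'}, \tag{8a}$$
$$D_i=\sum_{e\succeq i}\big[2(r_eP_e+x_eQ_e)+(r_e^2+x_e^2)\ell_e\big], \tag{8b}$$
$$\ell_e(1-D_e)=\|S_e\|_2^2. \tag{8c}$$
Here $S_e$ is the receiving-end power, $\ell_e$ the squared current, and $1-D_i$ the squared voltage.

Fix $h\in(0,1/2]$, and let $\mathcal F$ be the set of loads $s\ge0$ for which (8) has a solution with $D\le h$. Suppose the uncontrolled load satisfies $s^0\in(1-\sigma)\mathcal F$ for some $\sigma\in(0,1]$. Define safety and $W^*$ using the condition $s^0+(p,q)\in\mathcal F$ in place of (1).

**Theorem 5.** *In this setting, under Assumption 2, fixed nodal prices and an admission rule give a safe policy with*
$$W(k)\ge\Big(1-C\,\frac\kappa\sigma\sqrt{L\Delta/h}\Big)W^*\qquad\text{for all }k\ge k_0,$$
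*where $C$ is an absolute constant.*

## V. Conclusion

In the linear model with independent utilities, hard voltage limits under asynchronous operation cost a worst-case welfare fraction of order $\sqrt{L\Delta/h}$. Fixed prices with admission control attain this order, whatever the size of the network.

The constants have not been optimized, and Theorem 2 is informative only when $h>784L\Delta$. We have not treated unknown distributions, utilities that react to past refusals, unbalanced networks, or upper voltage limits that require loads to run.

## Appendix

### A. Proof of Lemma 1

Request rules are measurable maps into finite-dimensional simplices, so they form a convex, weak-* compact set. Hence the set $\mathcal A$ of attainable triples $(\tilde p,\tilde q,\text{welfare})$ is convex and compact. It contains $0$, which is an interior point of $\mathcal C\times\mathbb R$.

An optimum therefore exists, and the normal cone of $\mathcal A\cap(\mathcal C\times\mathbb R)$ there is the sum of the two normal cones [17, Cor. 23.8.1]. Consequently, the optimum maximizes
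$$\text{welfare}-\alpha^\top\tilde p-\beta^\top\tilde q$$
over $\mathcal A$, for some $(\alpha,\beta)$ normal to $\mathcal C$. This vector is nonnegative because $\mathcal C-\mathbb R_+^{2N}\subset\mathcal C$. The maximization separates over devices and realized utilities into the problems $(\mathcal P_{1,d})$. ∎

### B. Proof of Lemma 2

Work on the graph with $S$ merged into node $0$, and aggregate $y,y'$ by node. Let $f=G^S(y-y')$ and $f_0=0$. Suppose $\max f>c$.

At a maximizer $i$, the hypothesis forces $y_i=0$. If $\omega_{ij}$ are the edge weights, then
$$\sum_j\omega_{ij}(f_i-f_j)=-y_i'\le0.$$
Thus every neighbor of $i$ is also a maximizer. By connectivity so is node $0$, a contradiction.

The choice $(y,y',c)=(0,e_j,0)$ gives $G^S_{ij}\ge0$. The choice $(e_j,0,G^S_{jj})$ gives $G^S_{ij}\le G^S_{jj}$. ∎

### C. Proof of Lemma 3

At step $t$, the Schur complement formula gives
$$G^S=G^S_{jj}\,\phi_t\phi_t^\top+G^{S\cup\{j\}}. \tag{9}$$
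By Lemma 2, $0\le\phi_t\le1$, so the matrices $G^S$ decrease entrywise. Since $j$ is a node of the group, $G^S_{jj}\le1$. Therefore
$$a_{td}=G^S_{jj}\phi_t(i(d))\le\phi_t(i(d)).$$
The identity $\sum_da_{td}w_d=u_t$ follows from (3), and summing (9) gives (4).

Fix a node $i$ and put $A_t=\sum_{t'\ge t}\phi_{t'}(i)u_{t'}$. With $S$ as at the start of step $t$, the choice of pivot gives
$$A_t=(G^Sw)_i-(G^\circ w)_i\le u_t .$$
Since $f$ is nonincreasing,
$$\phi_t(i)u_tf(u_t)=(A_t-A_{t+1})f(u_t)\le\int_{A_{t+1}}^{A_t}f(u)\,du .$$
These intervals do not overlap, so summing over $t$ proves (5). ∎

### D. Proof of Lemma 4

The gate never stores a vector with $\psi(T)=0$. This proves the first claim.

Let $y,y'$ be distinct vectors in the support of $\pi$ that differ only in entry $d$. At an update of $d$, the probability flow under $\pi$ from $y$ to $y'$ is proportional to
$$\nu_d(y_d)\,\nu_d(y_d')\,\min\{\psi(T(y)),\psi(T(y'))\}\prod_{d'\ne d}\nu_{d'}(y_{d'}).$$
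This is symmetric in $y,y'$. Each update therefore preserves $\pi$, whatever the update order. By Assumption 2, the stored vector is also independent of the new utility and request.

Fix the request, and let $T,T'$ be the gate loads before and after substitution. With expectations under $\nu=\prod_d\nu_d$, the refusal probability equals
$$\frac{E_\nu[(\psi(T)-\psi(T'))_+]}{E_\nu[\psi(T)]}.$$
We have $T'\le T+a_d\le T+1$. The integrand in the numerator thus vanishes unless $T>u+\tau$, and it never exceeds $a_d/\tau$. The denominator is at least $\mathbb P_\nu(T\le u+\tau)$.

Both the mean and the variance of $T$ are at most $u$. Cantelli's inequality gives $\mathbb P_\nu(T>u+\tau)\le u/(u+\tau^2)$. The ratio is therefore at most $(a_d/\tau)(u/\tau^2)$. ∎

### E. Proof of Lemma 5

*Voltage bound.* Write $\delta_m=2^{-m}(2+(\lambda+m)/\gamma)$. Let $y^c$ retain only the entries of $y$ that have scale $c$, and let $w^c$ be its mean under $\nu$. Summing (6) over $n$ gives
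$$G^Sy^c\le(1+\gamma)G^Sw^c+\sum_n\delta_{c+n}$$
at every node where $y^c$ is positive. By Lemma 2 this holds at all nodes. Now sum over $c$ and use
$$\sum_{m\ge0}(m+1)\delta_m=8+(4\lambda+8)/\gamma .$$

*Failure probability.* Let $Y$ be a sum of independent variables in $[0,B]$, with mean at most $\bar Y$. Since $e^\gamma-1\le\gamma(1+\gamma)$, we have $E[e^{\gamma Y/B}]\le e^{\gamma(1+\gamma)\bar Y/B}$. Hence
$$\mathbb P\big(Y\ge(1+\gamma)\bar Y+x\big)\le e^{-\gamma x/B}. \tag{10}$$

A zero request always passes, so suppose $d$ makes a request of scale $c$. Let $y^*$ be the vector of latest requests, with zero for devices that have not yet updated. It dominates the vector being tested. By Assumption 2(a), its entries other than $y_d^*$ are independent of one another and of device $d$.

If the test fails, then (6) fails for some $n$ at a device $d'$ of one of two kinds:

- $d'=d$; or
- $d'\ne d$, the request $y^*_{d'}$ has scale $c$, and $G^S_{i(d'),i(d)}$ has scale $n$.

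Put $m=c+n$. Remove the terms of $d$ and $d'$ from $Y_{i(d')cn}(y^*)$. Each is at most $2^{-m}$, so the remainder exceeds
$$(1+\gamma)\bar Y_{i(d')cn}+2^{-m}(\lambda+m)/\gamma .$$
This event is independent of both removed devices. By (10), it has probability at most $e^{-\lambda-m}$.

Each device of the second kind contributes more than $2^{-m-2}$ to $\sum_{d'\ne d}G^S_{i(d),i(d')}y^*_{d'}$. Here we use the symmetry of $G^S$. That sum has mean at most $\Gamma$, so the expected number of such devices is at most $2^{m+2}\Gamma$.

The failure probability is therefore at most
$$\sum_{m\ge0}(1+2^{m+2}\Gamma)e^{-\lambda-m}\le16(1+\Gamma)e^{-\lambda}.\qquad∎$$

### F. Proof of Theorem 1

Fix a subsystem. Each actual rate is either zero or a latest request that all gates approved. Thus $y\le\hat y$ for every gate. By induction, $y$ also passes the residual test.

*Voltage bound.* Let $f(u)=\varepsilon^{-1/2}u^{-3/4}\,\mathbf 1\{u\le\varepsilon^{-2}\}$, whose integral is $4/\varepsilon$. Since $u_t>1/\varepsilon$, Lemma 4 gives
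$$\sum_da_{td}y_d\le u_t+2\tau(u_t)+1\le(1+3\varepsilon)u_t+2u_tf(u_t).$$
By (5), the first term of (4) is at most $(1+3\varepsilon)\sum_t\phi_tu_t+8/\varepsilon$.

For the second term, Lemma 5, $G^\circ w\le1/\varepsilon$ and $\varepsilon\le1/10$ give
$$G^\circ y\le2G^\circ w+16+8\ln(8/\varepsilon)\le G^\circ w+7/\varepsilon .$$
Since $Gw=\sum_t\phi_tu_t+G^\circ w$, we obtain
$$Gy\le(1+3\varepsilon)Gw+15/\varepsilon .$$
Multiply by $\bar R_g\bar p_g$ or $\bar X_g\bar q_g$, as appropriate, and sum over the subsystems. Together with (2), this proves (7).

*Refusal probability.* By Lemmas 3 and 4, the gates of one subsystem refuse $d$ with total probability at most
$$\sum_t\phi_t(i(d))\frac{u_t}{\tau(u_t)^3}\le\int_0^\infty\frac{du}{\tau(u)^3}=4\varepsilon+\frac\varepsilon2 .$$
The residual test fails with probability at most $16(1+1/\varepsilon)\varepsilon^2/64\le\varepsilon/2$. Each device belongs to at most two subsystems, so the total is at most $10\varepsilon$. ∎

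### G. Proof of Theorem 2

By (7),
$$Rp+Xq\le(1-15\varepsilon)b+15\varepsilon h\le b .$$
The prices are nonnegative and the zero rate is available, so $U_d(\zeta_d)\ge0$. Apply Theorem 1 at the latest update of each device. This gives
$$W(k)\ge(1-10\varepsilon)\sum_dE[U_d(\zeta_d)]\ge(1-10\varepsilon)\,\theta W^*\ge(1-28\varepsilon)W^*.\qquad∎$$

### H. Proof of Theorem 3

Put $K=Lm$, $\Delta=1$, and $b_i=K+\frac12$ for all $i$. The devices consume only real power, and each updates once up to $k_0$. We use the fact that a sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$ [18].

**Case $L<16$.** The usual single-node argument suffices. Take unit resistance and unit rates. First, $K$ devices of utility $1$ update. Then $K$ more update, each with utility $2$ or $0$ with equal probability. Let $\xi$ be the number with utility $2$.

The clairvoyant obtains $K+\xi$, so $W^*=3K/2$. A policy that leaves $n$ places after the first stage loses at least
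$$K+\xi-\big(K-n+2\min\{\xi,n\}\big)=|\xi-n|.$$
Since $n$ is independent of $\xi$, the expected loss is at least $E|\xi-K/2|\ge\sqrt{K/8}$. The relative loss is at least $1/\sqrt{18K}\ge\frac1{20}\sqrt{L/K}$.

**Case $L\ge16$.** Attach to the substation a complete binary tree with levels $l=1,\dots,L$. Place $2m$ devices at each node, and let $\rho$ be twice the total number of devices. Choose the resistances so that $R_{ii}=\rho^l$ on level $l$. A device on that level has rate $\rho^{-l}$, and its utility is $2^{1-l}$ or $0$ with equal probability. The levels update in the order $L,L-1,\dots,1$.

A running device lowers the voltage by exactly $1$ at its own node and its descendants, and by at most $1/\rho$ elsewhere. Thus (1) holds if and only if every root-to-leaf path carries at most $K$ running devices.

Let $\xi_i$ be the number of devices at $i$ with positive utility, and let $n_i\le\xi_i$ be the number of these that run. The welfare equals the average of $\sum_in_i$ over root-to-leaf paths.

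*The clairvoyant.* Serving greedily from the root gives the count $\min\{K,\sum_i\xi_i\}$ on every path. The sum is symmetric about $K$ and has variance $K/2$. Hence
$$K-\tfrac12\sqrt{K/2}\le W^*\le K. \tag{11}$$

*A safe policy.* Let $M_i$ be the largest sum of the $n_j$ along a path from $i$ to a leaf. Let $\bar M_l$ and $\bar e_l$ be the averages of $E[M_i]$ and $E[\xi_i-n_i]$ over level $l$. Then $W(k_0)=K-\sum_l\bar e_l$.

Let $j,j'$ be siblings. The quantities $M_j-n_j$ and $M_{j'}-n_{j'}$ are fixed before $\xi_j,\xi_{j'}$ are drawn. The difference $\xi_j-\xi_{j'}$ is symmetric, and its expected absolute value is at least $\sqrt{m/2}$. Adding an independent shift cannot reduce this value. Therefore
$$E|M_j-M_{j'}|\ge\sqrt{m/2}-E[\xi_j-n_j]-E[\xi_{j'}-n_{j'}].$$
Their parent $i$ satisfies $M_i=n_i+\frac12(M_j+M_{j'})+\frac12|M_j-M_{j'}|$. Averaging over a level gives
$$\bar M_l\ge m-\bar e_l+\bar M_{l+1}+\tfrac12\sqrt{m/2}-\bar e_{l+1},\qquad \bar M_L=m-\bar e_L .$$
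Safety requires $\bar M_1\le K=Lm$. Summing over the levels yields
$$\sum_l\bar e_l\ge\frac{L-1}4\sqrt{m/2}.$$
Together with (11) and $L\ge16$,
$$W^*-W(k_0)\ge\Big(\frac{L-1}4-\frac{\sqrt L}2\Big)\sqrt{m/2}\ge\frac L{10}\sqrt{m/2}.$$
Dividing by $W^*\le K$ gives a relative loss of at least $\frac1{20}\sqrt{L/K}$.

In both cases the claim follows from $K<h/\Delta$. ∎

### I. Proof of Theorem 4

In each subsystem, measure voltage in units of $\Delta$. For real power this means $y_d=p_d/\bar p_g$ and $G=R\bar p_g/\Delta$. By (2), we still have $G_{ii}\le1$ at the nodes of the group.

Post the prices for $\mathcal C_\theta$ with $\theta=(1-18\varepsilon)/(1+\varepsilon)$. Then $Gw\le\Gamma:=H/\Delta$, and $\Gamma\ge1$. Use no gates, and apply the residual test to $G$ itself with $\gamma=\varepsilon$ and $\lambda=2\ln(6\Gamma)$.

Since $\lambda>3.2$, the additive term in Lemma 5 is at most $9\lambda/\varepsilon$. Summed over the subsystems in the original units, it is at most $18\lambda L\Delta/\varepsilon=18\varepsilon h$. Hence
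$$Rp+Xq\le(1+\varepsilon)\theta b+18\varepsilon h\le b .$$

Each test fails with probability at most $16(1+\Gamma)/(36\Gamma^2)\le1/\Gamma\le\varepsilon$. Lemma 5 does not use Assumption 2(b). As in Appendix G,
$$W(k)\ge(1-2\varepsilon)\theta W^*\ge(1-21\varepsilon)W^*.\qquad∎$$

### J. Proof of Theorem 5

**Step 1: the feasible set.** Suppose $\ell\ge0$ satisfies (8a), (8b), $D\le h$, and
$$\ell_e(1-D_e)\ge\|S_e\|_2^2\quad\text{for all }e. \tag{12}$$
The map $\ell'\mapsto\big(\|S_e(\ell')\|_2^2/(1-D_e(\ell'))\big)_e$ is continuous and nondecreasing, and it maps $[0,\ell]$ into itself. Its iterates from $0$ converge to a solution of (8) with $D\le h$.

Thus (12) may replace (8c) in the definition of $\mathcal F$; this is the standard conic relaxation [19]. It follows that $\mathcal F$ is convex, compact, and closed under decreasing the loads within $\mathbb R_+^{2N}$. It also contains a strictly positive vector: set all loads and all $\ell_e$ equal to the same small number.

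**Step 2: perturbing the line flows.** Write $\chi_e=r_e+x_e$. Let $c_e\ge0$ satisfy $\sum_{e\succeq i}\chi_ec_e\le\eta$ for all $i$. Suppose $\delta:=200\kappa\eta/h\le1/2$, and put $\vartheta=1-\delta$. We claim that
$$s^*\in\mathcal F,\quad s\ge0,\quad F_e(s)\le\vartheta F_e(s^*)+c_e\ \ \forall e\quad\Longrightarrow\quad s\in\mathcal F. \tag{13}$$
Note that $\eta\le\delta/400\le1/800$.

Let $(S^*,\ell^*,D^*)$ be a feasible solution for $s^*$. Define
$$J_e=\big(F_e(s)-\vartheta F_e(s^*)\big)_+,\qquad A_e=\|S_e^*\|_2,\qquad B_e=\|J_e\|_1,$$
$$f_e=\|F_e(s)\|_1+\|S^*_e\|_1 .$$
Then $B_e\le2c_e$ and
$$A_e+B_e\le f_e\le2\|S_e^*\|_1+B_e\le3A_e+B_e. \tag{14}$$
Each $f_e$ is at least the sum of the values of $f$ at the children of $e$. So $f_e$ is a sum of nonnegative nodal masses over the subtree of $e$. Exchanging the order of summation gives
$$\sum_{e'\prec e}\chi_{e'}c_{e'}f_{e'}\le\eta f_e .$$

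Set $\ell_e=\vartheta\ell_e^*+10c_ef_e$, and define $S,D$ by (8a)–(8b) with load $s$. Then
$$0\le S_e\le\vartheta S_e^*+J_e+J_e',\qquad J_e'\ge0,\quad\|J'_e\|_1\le10\eta f_e. \tag{15}$$
By (14), $\|S_e\|_2\le(\vartheta+30\eta)A_e+(1+10\eta)B_e$. Moreover,
$$(\vartheta+30\eta)^2\le\vartheta(\vartheta+63\eta)\le\vartheta(1-6\eta).$$
Squaring therefore gives
$$\|S_e\|_2^2\le\vartheta(1-6\eta)A_e^2+\tfrac52B_e(A_e+B_e)\le\vartheta(1-6\eta)A_e^2+5c_ef_e. \tag{16}$$

Next we bound the voltage drops. The bound on $x_e/r_e$ gives $\chi_e\|S_e^*\|_1\le2\kappa(r_eP_e^*+x_eQ_e^*)$. Hence (14) implies
$$\sum_{e\succeq i}\chi_ef_e\le2\kappa D_i^*+2\eta .$$
Using (8b), (15) and $\chi_ec_e\le\eta$, we obtain
$$D_i\le\vartheta D_i^*+2\eta+30\eta\sum_{e\succeq i}\chi_ef_e\le(1-\delta/2)D_i^*+3\eta\le h .$$
In particular, $1-D_e\ge\frac12$ and $1-D_e\ge(1-6\eta)(1-D_e^*)$. Thus
$$\ell_e(1-D_e)\ge\vartheta(1-6\eta)A_e^2+5c_ef_e .$$
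Together with (16), this is (12). Step 1 now proves (13).

**Step 3: an admission rule for line flows.** Fix $\varepsilon\le1/10$ and a subsystem with normalized rates $y_d\in[0,1]$. List its devices in depth-first order, so that the devices of each subtree are consecutive. Give $d$ the position $\sum_{d'<d}w_{d'}$.

Let $u_m=2^m/\varepsilon$ for $m=0,\dots,M$, where $M$ is the first index with $u_M\ge\varepsilon^{-2}$. For each interval $[ju_m,(j+1)u_m)$, $j\in\mathbb Z$, that contains a position, create a gate. It has weight $1$ on the devices in that interval and weight $0$ elsewhere. Its mean load is at most $u_m+1$, so we take $u=u_m+1$ and $\tau_m=\varepsilon^{-1/2}u_m^{1/4}$.

Grant a request when all gates of its subsystems approve. By Lemma 4, one subsystem refuses with probability at most
$$\sum_{m\le M}\frac{u_m+1}{\tau_m^3}\le\frac{1.1\cdot2^{1/4}}{1-2^{-1/4}}\,\varepsilon\le9\varepsilon .$$

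Consider a subtree with mean load $\omega$. Its positions are covered by consecutive level-$0$ intervals of total length at most $\omega+2/\varepsilon$. Merge these into maximal intervals of our family. At most two intervals of each level $m<M$ occur.

An interval of level $m$ carries actual load at most $u_m+2\tau_m+2$. For $m=M$ this is at most $(1+3\varepsilon)u_M$. For the lower levels, $2\sum_{m<M}(2\tau_m+2)\le51/\varepsilon$. The actual load of the subtree is therefore at most $(1+3\varepsilon)\omega+60/\varepsilon$.

Write $\tilde s=(\tilde p,\tilde q)$. Summing over the subsystems gives
$$F_e\big(s^0+(p,q)\big)\le(1+3\varepsilon)F_e(s^0+\tilde s)+c_e,\qquad c_e=\frac{60}\varepsilon\sum_g(\bar p_g+\bar q_g), \tag{17}$$
where the sum is over the groups that have a device in the subtree of $e$.

On any path from the substation, the lines to which group $g$ contributes all lie on the path to a single node of that group. Their total $\chi_e$ is at most $2\kappa\min\{\bar R_g,\bar X_g\}$. By (2), Step 2 applies with
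$$\eta=120\kappa L\Delta/\varepsilon .$$

**Step 4: prices and welfare.** Take $\varepsilon=\kappa\sqrt{L\Delta/h}$, so that $\delta$ is an absolute constant times $\varepsilon$. Put
$$\theta=\frac{1-\delta}{1+3\varepsilon},\qquad t=1-\frac{1-\theta}{\sigma}.$$
If $C\varepsilon\ge\sigma$, refusing all requests proves the theorem. Otherwise, for a sufficiently large absolute constant $C$, we have $\varepsilon\le1/10$, $\delta\le1/2$ and $\theta>1-\sigma$.

By Step 1, Lemma 1 then applies to $\mathcal C=\theta\mathcal F-s^0-\mathbb R_+^{2N}$. The resulting requests satisfy $s^*:=(s^0+\tilde s)/\theta\in\mathcal F$. Safety follows from (17) and (13).

Let $\bar s$ be the mean controlled load of the clairvoyant. By convexity, $s^0+\bar s\in\mathcal F$, and
$$s^0+t\bar s=t(s^0+\bar s)+(1-t)s^0\in\big(t+(1-t)(1-\sigma)\big)\mathcal F=\theta\mathcal F .$$
The value of $(\mathcal P_3)$ is therefore at least $tW^*$. Each request is granted with conditional probability at least $1-18\varepsilon$, so
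$$W(k)\ge(1-18\varepsilon)\,tW^*\ge(1-C\varepsilon/\sigma)W^*.\qquad∎$$
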